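# How many collective variables does a rare transition need? Exponential convergence of committors and rates without time-scale separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committors and transition rates of molecular systems are usually computed from a reduced model in a few collective variables (CVs). Existing error estimates for such models are small only when the discarded variables are fast, and they do not say how many CVs are needed. We prove that no separation of time scales is required when the interactions are local. If the CVs are the coordinates within $R$ interaction shells of the reacting core, the error in the overdamped rate is at most $1/\cosh^2(aR)$ times the error of the core-only model. The exponent $a$ is determined by a conditional force variance and by the time needed to leave the transition region. It involves neither the system size nor the rate itself, and it is optimal. We also prove exponential convergence for Langevin dynamics with inertia at every friction, and algebraic convergence for power-law forces. Finally, for arbitrary nonlinear CVs, we show that the usual diffusion tensor and the inverse of Kirkwood's friction tensor give rates that enclose the exact overdamped rate.

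## I. INTRODUCTION

A conformational change may involve a handful of atoms, while the simulation in which it occurs contains thousands. Transition path theory [1] describes such a change by the committor, which solves a boundary value problem in all of these variables. In practice one solves the problem for an effective dynamics in a few CVs [2,3], and expects the answer to improve quickly as CVs are added.

The computations of Evans, Cameron, and Tiwary [4] show what is at stake. Their target measure Mahalanobis diffusion map (`tm-mmap`) gives an isomerization rate for alanine dipeptide of $6.3\cdot10^{-6}\,\mathrm{ps}^{-1}$ in two dihedral angles. When the two neighboring angles are added, it gives $2.0\cdot10^{-6}\,\mathrm{ps}^{-1}$. A long unbiased trajectory [5] gives $1.4\cdot10^{-6}\,\mathrm{ps}^{-1}$. The method can handle only a moderate number of CVs, so two questions arise. Why should a moderate number be enough for a large molecule? And how can one tell, without the long trajectory, that enough have been used?

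The available theory does not answer these questions. The entropy and pathwise estimates of Refs. [3,6,7] become small when the discarded variables relax much faster than the retained ones. Neighboring sites of a chain have no such separation. Moreover, these estimates bound absolute errors, whereas rates are exponentially small. Zhang, Hartmann, and Schütte [8] proved that the reduced rate exceeds the exact one by the Dirichlet energy of the committor error. This identity guides the design of CVs [9,10], but it does not bound the excess. Exact reductions without scale separation exist [11], but they take the committor as input. One can also refine a trial space until the rate stops decreasing [12], but the last decrease is only a lower bound on the error before that refinement.

Keeping a buffer of atoms around a reaction site is an old idea [13], related to the nearsightedness principle of electronic structure theory [14]. The closest convergence theorems that we know concern harmonic transition state theory for crystal defects [15] and finite-time truncations of harmonic baths [16].

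In this work, we prove a nearsightedness principle for the exact committor and rate of an anharmonic system. For overdamped dynamics with finite-range interactions, let $\nu$ be the exact rate and $\nu_R$ the rate computed in the core and $R$ shells around it. We show that
$$
0\le \nu_R-\nu\le\frac{\nu_0-\nu}{\cosh^2(aR)},
$$
with an explicit and optimal exponent $a$. The environment may be slower than the core and may have many metastable states of its own. The same estimate turns the change of the rate under refinement into an upper bound on the remaining error. We then treat Langevin dynamics with inertia, and we give a two-sided bound for CVs of any form.

The proofs combine the martingale decomposition of a Gibbs measure [17] with ideas from the decay theory of inverses of banded operators: Chebyshev weights [18,19] and Combes–Thomas conjugation [20]. The new ingredient is that locality makes the generator block tridiagonal in the martingale decomposition. Its off-diagonal blocks are controlled by the Dirichlet form, and this is why the errors are measured on the scale of the rate.

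Section II fixes the setting, and Section III states the results. Section IV verifies the assumptions in examples and proves optimality. Sections V and VI contain a discussion and conclusions. The main proofs are in Appendices A–C.

## II. BACKGROUND

### A. Effective dynamics

Let $y\in\mathbb T^k\times\mathbb R^{n-k}$, let $V$ be a smooth potential, and let $\mu\propto e^{-\beta V}dy$ be the Gibbs probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The overdamped dynamics with diffusion tensor $G(y)$ is
$$
dy=\left(-G\nabla V+\beta^{-1}\nabla\cdot G\right)dt+\sqrt{2\beta^{-1}}\,G^{1/2}dw.\tag{1}
$$
Its generator is denoted by $\mathcal L$, and its Dirichlet form is
$$
\mathcal E(f,g)=\beta^{-1}\int\nabla f^\top G\,\nabla g\,d\mu,\qquad \mathcal E(f)=\mathcal E(f,f).
$$

Let $x=\theta(y)$ be CVs with Jacobian $J$, and let $P$ be the conditional expectation given $\theta$. The free energy $F$ is defined by requiring $\theta$ to have density $e^{-\beta F}$. The effective dynamics is (1) with $V$ replaced by $F$ and $G$ replaced by $M=P(JGJ^\top)$. This is the model solved by `tm-mmap`.

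Throughout, $\nabla V\in L^2(\mu)$, the tensor $G$ is smooth with bounded first derivatives, and the free energies that occur are smooth. On a torus, these conditions hold for all smooth $V$ and $G$.

### B. Transition path theory

The reactant and product sets $A$ and $B$ are nonempty open sets in CV space, with smooth boundaries, at a positive distance from each other. Call $f\in H^1(\mu)$ *admissible* if $f=0$ on $\theta^{-1}(A)$ and $f=1$ on $\theta^{-1}(B)$. Let $H^1_0$ consist of the functions in $H^1(\mu)$ that vanish on both sets.

The committor $q$ minimizes $\mathcal E$ over admissible functions, and the transition rate is $\nu=\mathcal E(q)$ [1]. Hence
$$
\mathcal E(q,g)=0\ \ (g\in H_0^1),\qquad \mathcal E(f)=\nu+\mathcal E(f-q)\ \ (f\text{ admissible}).\tag{2}
$$
The committor $q_\theta$ and rate $\nu_\theta$ of the effective dynamics solve the same minimization over functions of $\theta$. In particular, $\nu_\theta-\nu=\mathcal E(q_\theta-q)$ [8].

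In Ref. [4], CVs are judged by the committor error weighted with the density of reactive trajectories. The rate error controls this quantity. Put $\rho_{AB}=\int q(1-q)\,d\mu$, and let $t_{AB}=\rho_{AB}/\nu$ be the mean transition path time. Let $\lambda_D=\inf_{H_0^1}\mathcal E(f)/\|f\|^2$ be the escape rate from the transition region. If $\lambda_D>0$, then
$$
\frac1{\rho_{AB}}\int(q_\theta-q)^2\,q(1-q)\,d\mu\le\frac{1}{4\lambda_Dt_{AB}}\cdot\frac{\nu_\theta-\nu}{\nu}.\tag{3}
$$

## III. MAIN RESULTS

### A. Shells of collective variables

Split the coordinates into groups, $y=(y_0,\dots,y_m)$. The group $y_0$ is the *core*, and $A$ and $B$ are defined in terms of it. The other groups are *shells*.

Write $y_{\le r}=(y_0,\dots,y_r)$. Let $\nabla_r$ and $\nabla_{\le r}$ be the gradients in $y_r$ and $y_{\le r}$. For the CVs $y_{\le r}$, denote the conditional expectation, free energy, committor, and rate by $P_r$, $F_r$, $q_r$, and $\nu_r$. Thus $P_m=I$ and $\nu_m=\nu$.

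**Assumption 1.** For every $r<m$, the force $\nabla_{\le r}V$, the drift of $y_{\le r}$ in (1), and the diagonal block of $G$ belonging to $y_{\le r}$ depend only on $y_{\le r+1}$. Moreover, $g_-I\le G\le g_+I$ with $g_->0$.

For finite-range interactions, the first condition is met by making the shells thick enough.

**Assumption 2.** There are $\kappa,\lambda>0$ such that
$$
\beta\operatorname{Cov}\left(\nabla_{\le r}V\mid y_{\le r}\right)\le\kappa I\quad\text{for all }r\text{ and }y_{\le r},\tag{4}
$$
$$
\lambda\|f-P_0f\|^2\le\mathcal E(f)\quad\text{for all }f\in H^1_0.\tag{5}
$$

Inequality (5) holds with $\lambda=\lambda_D$ whenever $\lambda_D>0$. It then asks only that the core leave the transition region, and says nothing about the relaxation of the environment. It also holds if the environment has a uniform spectral gap $\lambda$ when the core is frozen. We do not require $\kappa$ to be small compared with $\lambda$.

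### B. Exponential convergence

Define
$$
\sigma=\sqrt{g_+/g_-},\qquad \ell=\sqrt{g_+\kappa/\lambda},\qquad a=\log\frac{\sigma+2\ell+1}{\sigma+2\ell-1}.
$$
For $G=I$, this gives $a=\log(1+1/\ell)$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $R\ge0$ and $j\ge1$ with $R+j\le m$,*
$$
0\le\nu_{R+j}-\nu\le\frac{\nu_R-\nu}{\cosh^2(aj)}.\tag{6}
$$
*Equivalently,*
$$
\nu_{R+j}-\frac{\nu_R-\nu_{R+j}}{\sinh^2(aj)}\le\nu\le\nu_{R+j}.\tag{7}
$$

The proof is in Appendix A. Since $a\ge2/(\sigma+2\ell)$, the relative error of $\nu_R$ is at most $\varepsilon$ once
$$
R\ge\frac{\sigma+2\ell}{4}\,\log\frac{4\nu_0}{\varepsilon\nu}.\tag{8}
$$
The quality of the core-only model enters only through the logarithm. Estimate (3) transfers the convergence to the committor. Estimate (7) encloses the exact rate using two reduced computations.

The exponent cannot be improved, even by selecting the retained coordinates differently.

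**Proposition 2.** *For every $\ell>0$ and $R\ge1$, there is a system with $G=I$ and one coordinate per shell that satisfies Assumptions 1 and 2 with this $\ell$ and has the following property. Every set $\theta$ of $R+1$ coordinates that includes the core satisfies*
$$
\nu_\theta-\nu\ge(1-e^{-2a})\,e^{-2aR}\,(\nu_0-\nu)>0.
$$

For comparison, Theorem 1 gives $\nu_R-\nu\le4e^{-2aR}(\nu_0-\nu)$. The proof is in Section IV C.

### C. Inertia and long-range forces

Now let $y\in\mathbb T^n$, and consider Langevin dynamics with unit masses and any friction $\gamma>0$:
$$
dy=v\,dt,\qquad dv=-(\nabla V+\gamma v)\,dt+\sqrt{2\gamma\beta^{-1}}\,dw.\tag{9}
$$
Here $\mu$ includes the Maxwellian distribution of velocities. The committor $q(y,v)$ is the probability that the core enters $B$ before $A$. The rate $\nu$ is the mean number of transitions from $A$ to $B$ per unit time in equilibrium.

The reduced model at level $R$ is (9) in the variables $(y_{\le R},v_{\le R})$ with potential $F_R$. Its committor and rate are $q_R$ and $\nu_R$.

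We drop Assumptions 1 and 2, and measure the range of the forces by
$$
\kappa_j=\beta\max_r\sup_y\left\|\operatorname{Cov}\left(\nabla_{\le r}V\mid y_{\le r+j-1}\right)\right\|_{\rm op},\qquad j\ge1.
$$

**Assumption 3.** There are compact sets $A'\subset A$ and $B'\subset B$, and a number $T$, such that the hitting time $\tau$ of $A'\cup B'$ by the core satisfies $\sup_{y,v}\mathbb E_{y,v}\tau<T$.

**Theorem 3.** *Under Assumption 3, put $\ell_j=\sqrt{\kappa_jT/\gamma}$ and $\ell=\sum_j\ell_j$. Let $1=\omega_0\le\omega_1\le\cdots$ satisfy*
$$
\omega_{i+j}\le\omega_i\omega_j,\qquad\sum_{j\ge1}(\omega_j-1)\ell_j\le\tfrac14.
$$
*Then, for $0\le R<m$,*
$$
|\nu_R-\nu|\le\frac{4(1+\ell)^4}{\omega_{R+1}^2}\,\nu_0,\qquad \|q_R-q\|\le\frac{2(1+\ell)^3}{\omega_{R+1}}\sqrt{T\nu_0}.\tag{10}
$$

The proof is in Appendix B. If only adjacent shells interact, then $\kappa_j=0$ for $j\ge2$. We may then take $\omega_j=(1+\frac1{4\ell})^j$, and the convergence is exponential. The second bound in (10), divided by $\sqrt{\rho_{AB}}=\sqrt{\nu t_{AB}}$, bounds the root-mean-square committor error along reactive trajectories.

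### D. Two-sided bounds for arbitrary collective variables

We return to (1), with $G=I$ on $\mathbb T^n$, and assume no locality. Let $\theta:\mathbb T^n\to\mathbb T^d$ be a smooth submersion with connected level sets. Let $w^0_1,\dots,w^0_d$ be the columns of $J^\top(JJ^\top)^{-1}$. The local mean force
$$
b_i=w_i^0\cdot\nabla V-\beta^{-1}\nabla\cdot w_i^0
$$
satisfies $Pb_i=\partial_iF$ [3].

Let $Y_t$ be the stationary overdamped dynamics constrained to $\{\theta=x\}$; its generator is given in Appendix C. Kirkwood's friction tensor [21,22] is
$$
\zeta(x)=P\left[(JJ^\top)^{-1}\right](x)+\beta\int_0^\infty\operatorname{Cov}\left(b(Y_t),b(Y_0)\right)dt.\tag{11}
$$
Write $\nu[D]$ for the rate of the reduced model with free energy $F$ and diffusion tensor $D$, so that $\nu_\theta=\nu[M]$.

**Theorem 4.** *(i) For all such CVs,*
$$
\nu[\zeta^{-1}]\le\nu\le\nu[M].
$$
*(ii) Let $\theta'$ be a second such set of CVs, and suppose that $\theta$, $\mathcal L\theta$, and $JJ^\top$ are functions of $\theta'$. Let $\Lambda'$ be the largest eigenvalue of $M'(x')\zeta'(x')$ over all $x'$. Then*
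$$
\nu_{\theta'}-\nu\le(1-1/\Lambda')\,(\nu_\theta-\nu).
$$

The proof is in Appendix C. The upper bound in (i) is that of Ref. [8]. The lower bound extends Rayleigh's bound on the conductance of a tube of varying width [23] to molecular systems. The tensor (11) is usually justified by a separation of time scales [22], which the inequality does not need.

Both rates in (i) can be computed by `tm-mmap` on the same point cloud, by changing the input tensor. By (3), their difference bounds the committor error.

## IV. EXAMPLES

In this section, $G=I$.

### A. A chain with a metastable environment

Let
$$
V=\sum_rU_r(y_r)+\sum_rW_r(y_r,y_{r+1}),\qquad|\nabla_rW_r|\le\Gamma,\qquad\operatorname{osc}W_0\le\Delta.
$$
The on-site potentials $U_r$ may have many wells of any depth. Inequality (4) holds with $\kappa=\beta\Gamma^2$.

Let $\bar\mu$ be the product measure obtained by deleting $W_0$. Then $c\le d\mu/d\bar\mu\le ce^{\beta\Delta}$ for some constant $c$. Let $\nu_{\rm core}$ and $\lambda_{\rm core}$ be the transition rate and escape rate of the isolated core. Keeping only the core derivatives in $\mathcal E$ gives
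$$
\nu\ge c\,\nu_{\rm core},\qquad\lambda_D\ge e^{-\beta\Delta}\lambda_{\rm core}.
$$
Using the committor of the isolated core as a trial function gives $\nu_0\le ce^{\beta\Delta}\nu_{\rm core}$. Theorem 1 therefore yields
$$
\frac{\nu_R-\nu}{\nu}\le4\left(e^{\beta\Delta}-1\right)\left(1+\frac1\ell\right)^{-2R},\qquad\ell^2=\frac{\beta\Gamma^2e^{\beta\Delta}}{\lambda_{\rm core}}.
$$

Suppose, for instance, that the core is one-dimensional, the transition region is an interval of length $L$, and $U_0$ is concave there. The substitution $g=fe^{-\beta U_0/2}$ shows that $\lambda_{\rm core}\ge\pi^2/(\beta L^2)$. Thus $O(\log(1/\varepsilon))$ CVs give relative accuracy $\varepsilon$, uniformly in the chain length, the barrier height, and the potentials $U_1,\dots,U_m$.

### B. A defect in an elastic medium

Take a lattice of any dimension with finite-range interactions and an arbitrary core potential. Suppose that the coordinates $y_{>0}$ are real and that the Hessian of $V$ in them is at least $\rho I$. Suppose also that, for each $r$, the Hessian block coupling $y_{\le r}$ to $y_{>r}$ has norm at most $\Gamma$.

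The Brascamp–Lieb inequality [24] states that $\operatorname{Var}f\le(\beta\rho)^{-1}\mathbb E|\nabla f|^2$ under a measure proportional to $e^{-\beta U}$ with $\nabla^2U\ge\rho I$. Applied to the conditional measures, it gives $\kappa=\Gamma^2/\rho$ and $\lambda=\rho$. Hence $\ell=\Gamma/\rho$.

Applied to $q$ and combined with (A1)–(A2) below, it also gives $\nu_0\le\mathcal E(P_0q)\le(1+\ell)^2\nu$. Therefore
$$
\frac{\nu_R-\nu}{\nu}\le4\ell(2+\ell)\left(1+\frac1\ell\right)^{-2R},
$$
uniformly in the system size, the core potential, and the temperature.

### C. A chain that attains the exponent

*Proof of Proposition 2.* Let $\beta=1$, $z=\ell/(1+\ell)=e^{-a}$, and
$$
V=U(y_0)+\frac12\sum_{r=0}^{m-1}\left(z^{-1}y_{r+1}-y_r\right)^2 .
$$
Here $U$ is smooth, vanishes on $[-L,L]$, and is quadratic at infinity. Take $A=\{y_0<-L\}$ and $B=\{y_0>L\}$.

Under $\mu$, the variables $z^{-1}y_{r+1}-y_r$ are independent standard Gaussians, independent of $y_0$. Hence $\kappa=1$. The Hessian in $y_{>0}$ is at least $(z^{-1}-1)^2=\ell^{-2}$, so (5) holds with $\lambda=\ell^{-2}$. Moreover, $y=y_0w+\xi$, where $w=(1,z,\dots,z^m)$ and $\xi$ is a centered Gaussian vector independent of $y_0$.

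If $f$ depends on $R+1$ coordinates, then
$$
|(P_0f)'|^2=|P_0(w\cdot\nabla f)|^2\le\zeta_R\,P_0|\nabla f|^2,\qquad\zeta_R=\sum_{r=0}^Rz^{2r}.
$$
Hence $\nu_\theta\ge\nu_0/\zeta_R$.

To bound $\nu$ from above, put $\eta=w\cdot y/\zeta_m-y_0$. This variable is centered and independent of $y_0$. Let $\Theta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The function
$$
f=\Theta(y_0/L)+L^{-1}\Theta'(y_0/L)\,\eta
$$
is admissible, and $\nabla f=L^{-1}\Theta'\,w/\zeta_m+L^{-2}\Theta''\,\eta\nabla y_0$. If $p$ is the constant density of $y_0$ on $[-L,L]$, then $\nu_0=p/(2L)$ and
$$
\mathcal E(f)=\frac{p}{L\zeta_m}\int\Theta'^2+\frac{p\operatorname{Var}\eta}{L^3}\int\Theta''^2 .
$$
Since $\inf\int\Theta'^2=1/2$, we obtain $\limsup_{L\to\infty}\nu/\nu_0\le1/\zeta_m$. Consequently,
$$
\liminf_{m\to\infty}\liminf_{L\to\infty}\min_\theta\frac{\nu_\theta-\nu}{\nu_0-\nu}\ge\frac{\zeta_R^{-1}-(1-z^2)}{z^2}=\frac{(1-z^2)z^{2R}}{1-z^{2R+2}}.
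$$
This exceeds $(1-z^2)z^{2R}$, so it suffices to take $m$ and $L$ large. ∎

### D. Langevin dynamics with power-law forces

Assumption 3 holds uniformly in $n$ whenever the force on the core is bounded by a constant $\Gamma$. Indeed, without this force, the position of the core at time $1$ is a wrapped Gaussian with a fixed covariance. It therefore lies in a given closed ball $A'\subset A$ with probability at least some $p_0>0$, whatever the initial state.

By Girsanov's theorem and the Cauchy–Schwarz inequality, this probability is at least $p_0^2e^{-\beta\Gamma^2/(2\gamma)}$ when the force is restored. The Markov property then gives
$$
\sup_{y,v}\mathbb E_{y,v}\tau\le p_0^{-2}e^{\beta\Gamma^2/(2\gamma)}.
$$

Now take a chain whose pair forces are bounded by $C|i-j|^{-p}$, with $p>5/2$. Bounding the covariance by its trace gives $\kappa_j=O(j^{3-2p})$. For any $0<s<p-5/2$, the weights $\omega_j=(1+cj)^s$ satisfy the conditions of Theorem 3 if $c$ is small enough. Hence $|\nu_R-\nu|=O(R^{-2s})\,\nu_0$, uniformly in the chain length.

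## V. DISCUSSION

Theorems 1 and 3 give a reason for the success of CVs that does not rely on their being slow. The committor is decided during the short time that the system spends between $A$ and $B$. In that time, only a limited neighborhood can influence the core. The length $\ell$ measures this neighborhood. The much longer waiting time between transitions plays no role in it.

The hypotheses also indicate when many CVs may be needed. A long-lived intermediate outside $A\cup B$ makes $\lambda_D$ small and $T$ large. In lattices of dimension two or more, long-range correlations between the forces on a shell can make $\kappa$ grow with the shell. A freely diffusing solvent is not covered with useful constants, because its molecules do not stay in fixed shells.

Two further limitations should be noted. The reduced model in Theorem 3 retains velocities, so it requires a phase-space solver, and we do not claim that its exponent is optimal. We have also not evaluated the constants for alanine dipeptide, so the numbers quoted in the Introduction motivate the theorems but are not certified by them.

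## VI. CONCLUSION

We have bounded the number of CVs needed to compute a rare transition without assuming a separation of time scales. The contributions are the following.

- For local overdamped systems, the reduced rate and committor converge exponentially in the number of shells, and the exponent for the rate is optimal.
- Two successive reduced rates give an upper bound on the remaining error.
- For Langevin dynamics at any friction, the convergence is exponential for finite-range forces and algebraic for power-law forces.
- For arbitrary CVs, two standard diffusion tensors enclose the exact overdamped rate.

## APPENDIX A: PROOF OF THEOREM 1

Put $\Pi_0=P_0$, $\Pi_r=P_r-P_{r-1}$, and $Q_r=I-P_r$. The $\Pi_r$ are mutually orthogonal projections in $L^2(\mu)$, and they sum to $I$. Define
$$
S=\sum_{r=0}^m(-1)^r\Pi_r,\qquad K=(\sigma+2\ell)^2=\coth^2(a/2).
$$

**Lemma 5.** *Each $P_r$ is bounded on $H^1(\mu)$ and preserves both $H_0^1$ and the set of admissible functions. For $f\in H_0^1$, we have $\mathcal E(Sf)\le K\mathcal E(f)$.*

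*Proof.* For smooth compactly supported $f$, differentiating the conditional expectation gives
$$
\nabla_{\le k}P_kf=P_k\nabla_{\le k}f-\beta P_k\left[f\,Q_k\nabla_{\le k}V\right].
$$
By Assumption 1, $Q_k\nabla_rV=0$ for $r<k$, and $Q_r\nabla_rV$ lies in the range of $\Pi_{r+1}$. Therefore
$$
\nabla_rP_kf=\begin{cases}0,&k<r,\\ P_r\nabla_rf-C_rf,&k=r,\\ P_k\nabla_rf,&k>r,\end{cases}\tag{A1}
$$
where $C_rf=\beta P_r\left[(\Pi_{r+1}f)\,Q_r\nabla_rV\right]$ and $C_m=0$. The conditional Cauchy–Schwarz inequality and (4) give
$$
\|C_rf\|^2\le\beta\kappa\,\|\Pi_{r+1}f\|^2.\tag{A2}
$$
Thus $P_k$ is bounded on $H^1(\mu)$, and (A1)–(A2) extend to that space by density. The values on $A$ and $B$ are preserved because these sets depend only on $y_0$.

Write $S=2\sum_{k<m}(-1)^kP_k+(-1)^mI$. By (A1),
$$
\nabla_rSf=S_r\nabla_rf-2(-1)^rC_rf,\qquad S_r=(-1)^rP_r+\sum_{k>r}(-1)^k\Pi_k.
$$
Each $S_r$ is an isometry of $L^2(\mu)$. Summing squares over $r$ and using (A2), we find
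$$
\|\nabla Sf\|\le\|\nabla f\|+2\sqrt{\beta\kappa}\,\|Q_0f\|.
$$
Multiplying by $\sqrt{g_+/\beta}$ and using (5) and $G\ge g_-I$ gives the claim. ∎

**Lemma 6.** *If $f,g\in H^1(\mu)$, $f$ depends only on $y_{\le r}$, and $P_{r+1}g=0$, then $\mathcal E(f,g)=0$.*

*Proof.* Let $f$ be smooth and compactly supported in $y_{\le r}$. By Assumption 1, $\mathcal Lf\in L^2(\mu)$ depends only on $y_{\le r+1}$. Hence $\mathcal E(f,g)=-\langle\mathcal Lf,g\rangle=0$. The general case follows by density. ∎

*Proof of Theorem 1.* Merging $y_0,\dots,y_R$ into a single core preserves both assumptions with the same constants. It therefore suffices to bound $\delta_R:=\nu_R-\nu$ by $\delta_0/\cosh^2(aR)$, for $1\le R<m$.

*Step 1: orthogonality.* Set
$$
u_0=q-q_0,\qquad u_r=Q_rq=Q_ru_0\quad(1\le r<m),\qquad c_r=\mathcal E(u_r).
$$
All $u_r$ belong to $H_0^1$, and $c_0=\delta_0$.

Let $r<s$. Then $u_r=q-f$, where $f$ depends only on $y_{\le r}$. We have $\mathcal E(q,u_s)=0$ by (2), and $\mathcal E(f,u_s)=0$ by Lemma 6. Thus the $u_r$ are mutually $\mathcal E$-orthogonal.

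The function $P_0u_0\in H_0^1$ is $\mathcal E$-orthogonal to all of them. For $r\ge1$ this follows from Lemma 6. For $r=0$ it follows from the minimizing properties of $q$ and $q_0$.

If $t_0+\dots+t_R=1$, then $q-\sum_{r\le R}t_ru_r$ is an admissible function of $y_{\le R}$. By (2), $\delta_R\le\sum_{r\le R}t_r^2c_r$. If some $c_r$ with $r\le R$ vanishes, we are done. Otherwise, optimizing over the $t_r$ gives
$$
\frac1{\delta_R}\ge\sum_{r=0}^R\frac1{c_r},\tag{A3}
$$
with the convention $1/0=\infty$.

*Step 2: a discrete Hardy inequality.* For real numbers $\varphi_1,\dots,\varphi_m$, let
$$
f=\varphi_1u_0+\sum_{r=1}^{m-1}(\varphi_{r+1}-\varphi_r)u_r=\varphi_1\Pi_0u_0+\sum_{r=1}^m\varphi_r\Pi_ru_0.
$$
Comparing the components in the range of each $\Pi_r$ shows that
$$
Sf=2\varphi_1P_0u_0-\varphi_1u_0+\sum_{r=1}^{m-1}(-1)^{r+1}(\varphi_{r+1}+\varphi_r)u_r.
$$
We apply Lemma 5, use Step 1, and discard the energy of $2\varphi_1P_0u_0$. This gives
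$$
\sum_{r=1}^{m-1}\left[(\varphi_{r+1}+\varphi_r)^2-K(\varphi_{r+1}-\varphi_r)^2\right]c_r\le(K-1)\,\varphi_1^2\,c_0.\tag{A4}
$$

*Step 3: choice of weights.* Take $\varphi_r=1/\cosh(a(R+1-r))$ for $r\le R+1$, and $\varphi_r=1$ for $r>R+1$. The terms of (A4) with $r>R$ are nonnegative.

For $r\le R$, put $x=a(R-r+\frac12)$. Then
$$
\frac{\varphi_{r+1}+\varphi_r}{\varphi_r\varphi_{r+1}}=2\cosh x\cosh\frac a2,\qquad\frac{\varphi_{r+1}-\varphi_r}{\varphi_r\varphi_{r+1}}=2\sinh x\sinh\frac a2.
$$
The bracket in (A4) therefore equals $4\cosh^2(a/2)\,\varphi_r^2\varphi_{r+1}^2$. Since $K-1=\sinh^{-2}(a/2)$, we obtain
$$
\sum_{r=1}^Rs_r^2c_r\le\frac{c_0}{\cosh^2(aR)},
$$
where
$$
s_r=\varphi_r\varphi_{r+1}\sinh a=\tanh(a(R+1-r))-\tanh(a(R-r)).
$$
The $s_r$ sum to $\tanh(aR)$. The Cauchy–Schwarz inequality now gives $\sum_{r=1}^R1/c_r\ge\sinh^2(aR)/c_0$. With (A3), this yields $1/\delta_R\ge\cosh^2(aR)/\delta_0$, which proves (6). Rearranging (6) gives (7). ∎

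## APPENDIX B: PROOF OF THEOREM 3

Here $\mathcal L$ and $\mathcal L_R$ are the generators of (9) and of its reduced model. The operator $P_r$ conditions on $(y_{\le r},v_{\le r})$, and $\Pi_r$ and $Q_r$ are defined from it as before. Write
$$
f^\flat(y,v)=f(y,-v),\qquad\mathcal D(f)=\gamma\beta^{-1}\|\nabla_vf\|^2.
$$
The adjoint of $\mathcal L$ is $\mathcal L^*f=(\mathcal Lf^\flat)^\flat$.

*Step 1: replacing the boundaries by killing.* Boundary regularity for (9) is delicate [25], and we avoid it. Choose smooth functions $0\le\chi_A,\chi_B\le1$ of $y_0$ that are positive exactly on $A$ and $B$. Choose them to equal $1$ on $\delta$-neighborhoods of $A'$ and $B'$, for some $\delta>0$. For $s>0$, put
$$
\alpha_A=s\chi_A\sqrt{1+|v_0|^2},\qquad\alpha_B=s\chi_B\sqrt{1+|v_0|^2},\qquad\alpha=\alpha_A+\alpha_B.
$$
Place Poisson marks of types $A$ and $B$ along the trajectory, with intensities $\alpha_A$ and $\alpha_B$. Let $q^s$ be the probability that the first mark has type $B$. Then $\nu^s=\langle\alpha_A,q^s\rangle$ is the equilibrium frequency of $A$-marks whose next mark has type $B$.

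Let $N_s(t)$ count the switches from $A$ to $B$ among the marks in $[0,t]$. In equilibrium, $|\mathbb EN_s(t)-t\nu^s|\le1$. Every visit to the open set $A$ or $B$ lasts a positive time. Hence, as marks are added, $N_s(t)$ increases to the number of transitions in $[0,t]$. It follows that $\nu^s\to\nu$ as $s\to\infty$.

The time of the first mark decreases to the entrance time of $A\cup B$, so $q^s\to q$ pointwise. Both limits also hold for every reduced model.

Once the core has reached $A'\cup B'$, it is marked or leaves the $\delta$-neighborhood within mean time $1/s$. To leave, it must travel a distance $\delta$, and it does so unmarked with probability at most $e^{-s\delta}$. The mean time to the first mark is therefore at most
$$
\frac{\sup\mathbb E\tau+1/s}{1-e^{-s\delta}},
$$
which is less than $T$ for large $s$. It suffices to prove (10) for such $s$. From now on we omit the superscript $s$.

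*Step 2: energy and resolvent estimates.* Let $\mathcal A=\alpha-\mathcal L$ and $\mathcal A_R=\alpha-\mathcal L_R$. Define
$$
H=\{f\in L^2(\mu):\nabla_vf\in L^2(\mu)\},\qquad \mathcal W=\{f\in H:\mathcal Lf\in H'\},
$$
where $H'$ is the dual of $H$. Multiplication by $|v|$, and hence by $\alpha$, maps $H$ to $L^2(\mu)$. For $f,g\in\mathcal W$,
$$
\langle\mathcal Af,g\rangle=\langle f,\mathcal A^*g\rangle,\qquad\langle\mathcal Af,f\rangle=\mathcal D(f)+\langle\alpha f,f\rangle.\tag{B1}
$$
Indeed, $\nabla V$ is bounded, so $\mathcal W$ consists of the $f\in H$ with $v\cdot\nabla_yf\in H'$. Mollification in $y$ commutes with $v\cdot\nabla_y$ and converges in $\mathcal W$. For the mollified functions, (B1) is an integration by parts; compare Ref. [26].

Let $\mathcal G$ be the Green operator of the process killed at its first mark, so that $\mathcal G1\le T$. Let $h$ be smooth and bounded, or let $h=\alpha_B$. Then $\mathcal Gh$ is a bounded solution of $\mathcal Af=h$, and it is smooth by hypoellipticity. Testing this equation against $f\,\eta(v/\varrho)^2$, with $\eta$ a cutoff, and letting $\varrho\to\infty$ shows that $\mathcal Gh\in\mathcal W$.

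In particular, $q=\mathcal G\alpha_B\in\mathcal W$ and $\mathcal Aq=\alpha_B$. Likewise, $\mathcal A_Rq_R=\alpha_B$, and (B1) holds for $\mathcal A_R$.

For smooth bounded $\phi$, put $\psi=\mathcal G^*\phi:=(\mathcal G\phi^\flat)^\flat$. Then $\psi^2\le T\mathcal G^*(\phi^2)$, and $\langle\mathcal G^*(\phi^2),1\rangle=\langle\phi^2,\mathcal G1\rangle\le T\|\phi\|^2$. Together with (B1), this gives
$$
\mathcal A^*\psi=\phi,\qquad\|\psi\|\le T\|\phi\|,\qquad\mathcal D(\psi)\le T\|\phi\|^2.\tag{B2}
$$

Finally, testing $\mathcal A_0q_0=\alpha_B$ against $1$ gives $\langle\alpha_B,1-q_0\rangle=\nu_0$. Testing it against $q_0$ gives
$$
\mathcal D(q_0)=\langle\alpha_Bq_0,1-q_0\rangle-\langle\alpha_Aq_0,q_0\rangle\le\nu_0.\tag{B3}
$$

*Step 3: block structure.* The projections $P_r$ commute with $\alpha$ and with the Ornstein–Uhlenbeck part of $\mathcal L$. Hence $\mathcal D(f)=\sum_r\mathcal D(\Pi_rf)$. For $k>r$, define
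$$
O_{kr}f=-(\Pi_k\nabla_{\le r}V)\cdot\nabla_{v_{\le r}}\Pi_rf.
$$
This function lies in the range of $\Pi_k$. Conditioning on the variables up to shell $k-1$ gives
$$
\sqrt T\,\|O_{kr}f\|\le\ell_{k-r}\,\mathcal D(\Pi_rf)^{1/2}.\tag{B4}
$$
Since $\nabla F_r=P_r\nabla_{\le r}V$, a direct computation gives $P_r\mathcal LP_r=\mathcal L_rP_r$ and
$$
\Pi_k\mathcal L\Pi_r=O_{kr},\qquad\Pi_k\mathcal L^*\Pi_r=-O_{kr},\qquad\Pi_r\mathcal L\Pi_k=-O_{kr}^*.
$$
These identities hold on polynomials in $v$ with smooth coefficients in $y$, and therefore weakly on $H$. It follows that every $\Pi_r$ preserves $\mathcal W$. For $\Phi=\sum_r\omega_r\Pi_r$, they give
$$
\mathcal A\Phi-\Phi\mathcal A=\sum_{k>r}(\omega_k-\omega_r)(O_{kr}+O^*_{kr}).\tag{B5}
$$
We will also use $O^R=Q_R\mathcal LP_R=\sum_{r\le R<k}O_{kr}$. Since $O^Rf=-(Q_R\nabla_{\le R}V)\cdot\nabla_{v_{\le R}}P_Rf$, we have
$$
\sqrt T\,\|O^Rf\|\le\ell\,\mathcal D(f)^{1/2},\qquad\mathcal A(q-q_R)=O^Rq_R.\tag{B6}
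$$

*Step 4: a weighted estimate.* Put
$$
e=q-q_0,\qquad u=\Phi e,\qquad X=\max\left\{\|u\|/\sqrt T,\ \mathcal D(u)^{1/2}\right\},\qquad p=\ell+\tfrac14.
$$
Note that $\sum_j\omega_j\ell_j\le p$. By (B5) and (B6), $\mathcal Au=h+h'$, where
$$
h=\sum_{k\ge1}\omega_kO_{k0}q_0+\sum_{k>r}(\omega_k-\omega_r)O_{kr}e,\qquad h'=\sum_{k>r}(\omega_k-\omega_r)O_{kr}^*e.
$$
Group the terms by $j=k-r$, and use
$$
0\le\omega_k-\omega_r\le(\omega_j-1)\omega_r\le(\omega_j-1)\omega_k.
$$
For fixed $j$, the operators $O_{r+j,r}$ have mutually orthogonal ranges. Thus (B3), (B4), and the condition on the weights give
$$
\sqrt T\,\|h\|\le p\sqrt{\nu_0}+\frac X4,\qquad|\langle h',\psi\rangle|\le\frac X4\,\mathcal D(\psi)^{1/2}\quad(\psi\in H).
$$
Testing $\mathcal Au=h+h'$ against $u$, and then against the functions $\psi$ of (B2), yields
$$
\mathcal D(u)\le X\left(p\sqrt{\nu_0}+\frac X2\right),\qquad\frac{\|u\|}{\sqrt T}\le p\sqrt{\nu_0}+\frac X2.
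$$
Therefore $X\le2p\sqrt{\nu_0}$, and
$$
\|Q_Rq\|=\|Q_Re\|\le\frac{\sqrt T\,X}{\omega_{R+1}}.\tag{B7}
$$

*Step 5: comparison with the reduced model.* Let $d=q_R-P_Rq$. Applying $P_R$ to $\mathcal Aq=\alpha_B$ gives $\mathcal A_Rd=(O^R)^*q$. Hence $\mathcal D(d)\le\langle Q_Rq,O^Rd\rangle$. By (B6) and (B7), $\mathcal D(d)^{1/2}\le\ell X/\omega_{R+1}$.

Now write $q_R=d+P_Re+q_0$. If $r\le R<r+j$, then $1/\omega_r\le\omega_j/\omega_{R+1}$. We use (B6) for $d$, and (B4) for the other two terms, to obtain
$$
\sqrt T\,\|O^Rq_R\|\le\frac{\ell^2X+pX+p\sqrt{\nu_0}}{\omega_{R+1}}\le\frac{2(1+\ell)^3\sqrt{\nu_0}}{\omega_{R+1}}.\tag{B8}
$$
By (B6) and (B2), $\|q-q_R\|\le T\|O^Rq_R\|$. This proves the second bound in (10).

For the first bound, note that $\mathcal A^*(1-q^\flat)=\alpha_A$. Therefore
$$
\nu-\nu_R=\langle\alpha_A,q-q_R\rangle=\langle1-q^\flat,O^Rq_R\rangle=-\langle Q_Rq^\flat,O^Rq_R\rangle.
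$$
Since $\|Q_Rq^\flat\|=\|Q_Rq\|$, multiplying (B7) and (B8) completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 4

Let $\mathsf P=I-J^\top(JJ^\top)^{-1}J$ be the projection onto the tangent spaces of the level sets of $\theta$. The constrained dynamics has the generator [7]
$$
\mathcal L_\Sigma f=\beta^{-1}e^{\beta V}\nabla\cdot\left(e^{-\beta V}\mathsf P\nabla f\right).
$$
On each level set, it is elliptic and symmetric with respect to the conditional measure.

**Lemma 7.** *For $f\in H^1(\mu)$, the function $\bar f=Pf$, regarded as a function of $x$, satisfies*
$$
\nabla\bar f^\top\zeta^{-1}\nabla\bar f\le P|\nabla f|^2.
$$

The lemma reflects the identification of friction with the Wasserstein metric [27]. We give a direct proof.

*Proof.* The level sets are compact and connected, and $Pb_i=\partial_iF$. Hence the equation $\mathcal L_\Sigma\chi_i=b_i-\partial_iF$ has a unique solution with $P\chi_i=0$. By elliptic regularity with parameters, this solution is smooth on $\mathbb T^n$.

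Put $w_i=w_i^0+\mathsf P\nabla\chi_i$. Then $Jw_i$ is the $i$th unit vector, and
$$
e^{\beta V}\nabla\cdot(e^{-\beta V}w_i)=-\beta\,\partial_iF(\theta).
$$
The two parts of $w_i$ are normal and tangent to the level sets, respectively. Moreover, $\chi_i=-\int_0^\infty e^{t\mathcal L_\Sigma}(b_i-\partial_iF)\,dt$. Therefore
$$
P(w_i\cdot w_j)=P\left[(JJ^\top)^{-1}\right]_{ij}-\beta P(\chi_i\mathcal L_\Sigma\chi_j)=\zeta_{ij}.
$$

For every smooth $\phi$ on $\mathbb T^d$, integration by parts gives
$$
\int\phi(\theta)\,w_i\cdot\nabla f\,d\mu=-\int\bar f\,\partial_i\left(\phi e^{-\beta F}\right)dx.
$$
Thus $\partial_i\bar f=P(w_i\cdot\nabla f)$. By the Cauchy–Schwarz inequality,
$$
(\xi\cdot\nabla\bar f)^2\le(\xi^\top\zeta\xi)\,P|\nabla f|^2\qquad\text{for all }\xi\in\mathbb R^d.
$$
Taking $\xi=\zeta^{-1}\nabla\bar f$ proves the lemma. ∎

*Proof of Theorem 4.* (i) The function $\bar q=Pq$ equals $0$ on $A$ and $1$ on $B$. By Lemma 7,
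$$
\nu[\zeta^{-1}]\le\beta^{-1}\int\nabla\bar q^\top\zeta^{-1}\nabla\bar q\;e^{-\beta F}dx\le\mathcal E(q)=\nu.
$$
The upper bound follows from (2).

(ii) Let $P'$ be the conditional expectation given $\theta'$. Since $M'\le\Lambda'\zeta'^{-1}$, Lemma 7 gives $\mathcal E(P'f)\le\Lambda'\mathcal E(f)$.

By hypothesis, $\mathcal L$ maps smooth functions of $\theta$ to functions of $\theta'$. As in Lemma 6, it follows that $\mathcal E(q_\theta,f)=\mathcal E(q_\theta,P'f)$ for all $f\in H^1(\mu)$.

Put $e=q_\theta-q$. By (2) and the minimizing property of $q_{\theta'}$,
$$
\mathcal E(e)=\mathcal E(q_\theta,e)=\mathcal E(q_\theta,P'e)=\mathcal E(q_\theta-q_{\theta'},P'e)\le\sqrt{\nu_\theta-\nu_{\theta'}}\,\sqrt{\Lambda'\mathcal E(e)}.
$$
Hence $\nu_\theta-\nu\le\Lambda'(\nu_\theta-\nu_{\theta'})$, which is equivalent to the claim. ∎
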